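# Budget-Feasible Procurement Auctions for Submodular Welfare Maximization with a Strategic Buyer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budget-feasible procurement auctions treat the sellers' costs as private and the buyer's valuation as known. We ask what remains possible when the buyer can lie too. We give auctions that are truthful for both sides and that, in every outcome, respect the budget, run no deficit, and leave no participant with negative utility. They apply to monotone and non-monotone submodular valuations and to XOS valuations. If the budget is at most $H$ times the value of an optimal purchase, our approximation ratio for social welfare is $24$ for $H=1$, below $84$ for all $H\le 10^{300}$, and $(1+o(1))\sqrt{(\ln H)/2}$ as $H\to\infty$. The last bound is optimal, including its leading constant, even for a single seller. The buyer's truthfulness holds in expectation, and the auctions do not run in polynomial time. We show that both relaxations are necessary for this bound.

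## 1 Introduction

In a procurement auction, a buyer obtains value $f(S)$ from a set $S$ of sellers, each of whom has a private cost $c(v)$. Singer [18] required the payments to fit within a budget $B$, and a long line of work maximizes $f(S)$ under this requirement. Recent studies maximize the social welfare $f(S)-c(S)$ instead [5, 10, 20]. For submodular $f$, they guarantee welfare at least $f(S^*)/\mu-c(S^*)$, where $S^*$ is optimal. Zhang et al. [20] obtain $\mu\approx 8.52$ for monotone valuations and $\mu\approx23.2$ for non-monotone valuations.

This change of objective affects the buyer's role. An auction that maximizes value works on her behalf. An auction that maximizes welfare does not, since she cares about her surplus, as the model of [20] makes explicit. Nevertheless, these auctions take $f$ as given. When there is one seller of cost zero, the auction of [20] offers $\min\{B,f(v)/\alpha\}$, so the buyer can push her payment toward zero by understating her value. This suggests the following question.

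> *Can a budget-feasible auction approximate the optimal welfare when the buyer's entire valuation is also private?*

There are two obstacles. First, budget feasibility is normally obtained by tying each seller's price to its share of the value, and the buyer now controls these shares. Second, even bilateral trade admits no truthful approximation without a deficit if nothing is known about the scale of the values [9]. In procurement, the budget supplies a scale. We measure its accuracy by a number $H\ge1$ with $f(S^*)\ge B/H$. The case $H=1$ says only that the optimal purchase is worth at least the money set aside for it.

**Table 1:** Welfare guarantees. Paired ratios refer to monotone and non-monotone valuations.

| Work | Truthful for | Valuations | Ratio $\mu$ | Value queries |
|---|---|---|---|---|
| Cui et al. [5] | sellers | submodular | 11.4 / 30.49, with additive loss | $O(n\log(\mathrm{OPT}/\epsilon))$ |
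| Zhang et al. [20] | sellers | submodular | 8.52 / 23.2 | $O(n)$ |
| This work, $H=1$ | both sides | submodular, XOS | 24 | exponential |
| This work, $H\to\infty$ | both sides | submodular, XOS | $(1+o(1))\sqrt{(\ln H)/2}$ | exponential |
| This work, lower bound | both sides | one seller | $\sqrt{(\ln H)/2}$ | unrestricted |

### 1.1 Our Contributions

- We give a budget-feasible auction that is truthful for both sides and has ratio $24$ when $H=1$ (Theorem 5.1). For Singer's original objective and a buyer who cares only about value, we obtain ratio $5$ (Theorem 5.3).
- We show that the optimal ratio $\mu^*(H)$ satisfies
$$\sqrt{\tfrac12\ln H}\ \le\ \mu^*(H)\ \le\ \sqrt{\tfrac12\ln H}+O\big((\ln H)^{1/4}\big)\qquad(H\to\infty)$$
(Theorems 5.2 and 6.1). The upper bound holds for any number of sellers, and the lower bound uses one. To first order, a private combinatorial valuation under a hard budget is therefore no harder than a single trade.
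- We show that the natural strengthenings fail. Truthfulness for the buyer under every outcome of the coins forces $\mu=\Omega(\ln H/\ln\ln H)$. Even for $H=1$, determinism forces $\mu\ge n$, and polynomially many value queries force $\mu=n^{\Omega(1)}$ (Theorems 6.2–6.4).

### 1.2 Technical Overview and Novelty

Our starting point is the pricing rule of [20]. Given a current surplus $C$, a seller of marginal value $\Delta$ is priced by the equation
$$(C+\Delta-\alpha p)\,e^{-\beta p/B}=C .$$
In [20], the exponential factor accounts for the opportunity cost of the budget. We make it a real probability. The buyer chooses any bundle from a menu, and the purchase succeeds with probability exponentially small in the bundle's total cost. She then has no reason to lie. She also drops any seller whose cost is large compared with its share of the value, and this bounds the sellers' threshold payments.

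A fee at a random scale would finance these payments, but it gives a ratio that is nearly linear in $\ln H$. To reach the square root, we divide the work between two branches. A *markup branch* runs with probability about $1/\mu$ and produces the welfare. It loses at most about $1/(2\mu^2)$ times the value at stake. A *fee branch* runs almost always and earns about $1/\ln H$ times that value. The two amounts balance when $2\mu^2=\ln H$.

## 2 Related Work

For public valuations, Han and Lu [12] achieve a ratio below 4 for submodular value maximization. Deng et al. [6] study submodular welfare without a budget. Eden et al. [10] give a multiplicative $(2+\sqrt2)$-approximation to welfare for additive valuations with a budget. The closest studies are [5, 20], whose benchmark we use. In the two-sided budget-feasible mechanisms of Liu et al. [13], the buyers' private information is their budgets. We know of no earlier budget-feasible auction with a constant ratio that elicits a combinatorial valuation truthfully.

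The limits of two-sided trade go back to Myerson and Satterthwaite [17] and Hagerty and Rogerson [11]. Dütting et al. [9] rule out any finite approximation without prior information. Positive results rely on competition on both sides [14], on priors [4], or on samples [9].

Several of our ingredients are known. Optimizing over a fixed menu of lotteries is the maximal-in-distributional-range method [7]. Cole et al. [3] withhold part of an allocation to simulate VCG payments for logarithmic utilities, and our cancellation step is of this kind. Our basic selection rule trades $\log f$ against cost, and its thresholds resemble Singer's proportional shares. We also recall such potentials from recent work on compensation design with public valuations, and we claim no novelty for the rule as a device for the sellers alone. Financing one mechanism's deficit with another's profit appears in [1, 2].

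## 3 Preliminaries

There is a set $N$ of $n$ sellers with private costs $c(v)\ge0$. The buyer has a public budget $B$ and a private valuation $f:2^N\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. We write $c(X)$ and $p(X)$ for sums over $X$, and $X-v$ for $X\setminus\{v\}$. True and reported valuations satisfy:

- **(V1)** $f(X\cup Y)\le f(X)+f(Y)$ for disjoint $X,Y$.
- **(V2)** $\sum_{v\in X}[f(X)-f(X-v)]\le f(X)$ for every $X$.

Non-negative submodular functions, monotone or not, satisfy both conditions. So do XOS functions, that is, maxima of non-negative additive functions (Lemma A.1).

An auctioneer collects the reports, selects winners $S$, pays each winner $p(v)$, and charges the buyer $\pi$. A winner's utility is $p(v)-c(v)$, a loser's is zero, and the buyer's is $f(S)-\pi$. A *two-sided budget-feasible procurement auction* (two-sided BFPA) satisfies:

- **(P1)** Truthful reporting maximizes each participant's expected utility, whatever the others report.
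- **(P2)** For all reports and all outcomes of the coins, $p(v)\ge c(v)$ for every winner, and
$$p(S)\le\pi\le\min\{B,f(S)\}.$$

Expectations are over the auction's coins only. As in [14], the auctioneer keeps $\pi-p(S)$. This is a transfer, so the welfare remains $f(S)-c(S)$. Our auctions are, in addition, truthful for the sellers under every outcome of the coins.

Let $S^*$ maximize $f(T)-c(T)$ subject to $c(T)\le B$. An auction has *ratio $\mu$ for $H$* if
$$\mathbb E[f(S)-c(S)]\ge f(S^*)/\mu-c(S^*)\qquad\text{whenever } f(S^*)\ge B/H. \tag{1}$$
Let $\mu^*(H)$ be the infimum of the ratios attainable for all $n$.

Properties (P1) and (P2) are required on all instances. Since (P2) makes the welfare non-negative, the inequality in (1) extends to all instances with an additive loss of $B/(\mu H)$. This is the form of guarantee used in [5].

## 4 A General Lottery Auction for Two-Sided Procurement

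Algorithm 1 has three parameters: a cost scale $a$, an offset $\lambda$ that marks up costs, and a fee $m$.

**Algorithm 1: Lottery$(a,\lambda,m)$**, where $a>0$ and $\lambda,m\ge0$.

*Stage 1: Choosing from a menu.*

1. Let $N_a=\{v:c(v)\le a\}$. For each nonempty $X\subseteq N_a$, define a success probability and a price by
$$q(X)=2^{-c(X)/a},\qquad \pi(X)=(\lambda+m)/q(X)-\lambda .$$
2. Put $U(\emptyset)=0$, and for these sets $X$ put
$$U(X)=q(X)[f(X)-\pi(X)]=q(X)[f(X)+\lambda]-(\lambda+m). \tag{2}$$
3. Let the candidate set $W$ maximize $U$. Break ties by a fixed order on sets in which $\emptyset$ comes first.

*Stage 2: Confirming or cancelling the purchase.*

4. Draw independent reserves $r_v$ with $\Pr[r_v\ge z]=2^{-z/a}$ for $z\ge0$.
5. If $W=\emptyset$, or if $c(v)>r_v$ for some $v\in W$, return $S=\emptyset$ with no transfers.
6. Otherwise return $S=W$, charge $\pi(W)$, and pay each winner $p(v)=\min\{t_v,r_v\}$. Here $t_v$ is the supremum of the bids with which $v$ belongs to the candidate set.

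**Observation 4.1.** *Fix all reports except that of seller $v$. The bids with which $v\in W$ form a possibly empty initial segment of $[0,a]$, and $W$ is the same for all these bids.*

*Proof.* A bid above $a$ excludes $v$. For a bid $z\le a$, every available set $X\ni v$ has
$$U(X)=2^{-z/a}g(X)-(\lambda+m),$$
where $g(X)\ge0$ does not depend on $z$. Hence the first best set containing $v$ does not depend on $z$, and its score is non-increasing in $z$. The scores of sets without $v$ are constant. ∎

For expensive sellers we use a second auction, **Single$(b)$**. Among the sellers with $c(v)\le b$, it takes one with the largest $f(v)$, breaking ties in a fixed order. If such a seller exists and $f(v)>b$, the seller wins, and the payment and the charge both equal $b$. Otherwise there is no trade.

**Lemma 4.1.** *Lottery and Single satisfy (P1). Under every outcome of the coins, they are truthful for the sellers and pay each winner at least its bid.*

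The menu has a simple interpretation. Adding a seller of cost $z$ and marginal value $\Delta$ to a nonempty bundle $X$ leaves the buyer indifferent when
$$\Delta-\lambda(2^{z/a}-1)=f(X)(2^{z/a}-1).$$
This has the shape of the pricing equation of [20], with $\lambda(2^{z/a}-1)$ in place of the linear markup. Here the buyer enforces it in her own interest.

## 5 Performance Analysis of Our Auctions

Section 5.1 bounds the transfers for all parameters. Sections 5.2–5.4 derive the approximation guarantees. Proofs omitted from the main text appear in Appendices A and B.

### 5.1 General Properties of Payments and Charges

**Lemma 5.1.** *If $W\ne\emptyset$ in Lottery$(a,\lambda,m)$, then*
$$c(W)\le\sum_{v\in W}t_v\le 2a,\qquad m\le\pi(W)\le\min\{f(W),\,3\lambda+4m\}.$$
*If $\lambda>0$, then also $\sum_{v\in W}t_v\le af(W)/(\lambda\ln2)$.*

In particular, Lottery$(a,0,m)$ is a two-sided BFPA whenever $2a\le m\le B/4$. Other parameters may cause a deficit. The next lemma shows that it suffices to cover this deficit in expectation.

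**Lemma 5.2.** *Choose a Lottery or Single auction at random, independently of the reports. Suppose that, for all reports, $\mathbb E[p(S)]\le\mathbb E[\pi]$, and that both $p(S)$ and $\pi$ are always at most $\min\{B,f(S)\}$. Then changing only the buyer's charge yields a two-sided BFPA.*

*Proof.* For the given reports, let
$$\xi=\frac{\mathbb E[\pi-p(S)]}{\mathbb E[(\pi-p(S))^+]}\in[0,1],$$
with $\xi=0$ if the denominator vanishes. Charge $\pi'=p(S)+\xi\,(\pi-p(S))^+$.

Then $p(S)\le\pi'\le\max\{p(S),\pi\}$, which gives (P2). Moreover, $\mathbb E[\pi']=\mathbb E[\pi]$ for every report. No expected utility changes, so (P1) follows from Lemma 4.1. ∎

### 5.2 Constant Approximation Guarantee for $H=1$

For $0<b\le B$, let **Mix$(b)$** run Lottery$(b/8,0,b/4)$ with probability $17/24$ and Single$(b)$ with probability $7/24$.

**Theorem 5.1.** *Mix$(b)$ is a two-sided BFPA. For every $T$ with $c(T)\le b\le f(T)$, it satisfies*
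$$\mathbb E[f(S)-c(S)]\ge f(T)/24-c(T).$$
*In particular, Mix$(B)$ has ratio $24$ for $H=1$.*

*Proof.* The first claim follows from Lemmas 4.1 and 5.1. Put $a=b/8$, and let $\omega_1,\omega_2\ge0$ be the expected welfare of the two component auctions. Split $T$ into $T_1=T\cap N_a$ and $T_2=T\setminus N_a$.

Let $G=\max_{X\subseteq N_a}2^{-c(X)/a}f(X)$. By (P2), the welfare is at least the buyer's utility, so $\omega_1\ge G-2a$. Lemma A.2 and $c(T_1)\le8a$ give
$$f(T_1)\le(1+2c(T_1)/a)(\omega_1+2a)\le17\omega_1+2a+4c(T_1).$$

The set $T_2$ has at most seven sellers. Each satisfies $f(v)\le\omega_2+b\le\omega_2+8c(v)$. By (V1),
$$f(T)\le17\omega_1+7\omega_2+2a+8c(T).$$
If $c(T)\ge a/8$, the last two terms sum to at most $24c(T)$, and the claim follows.

Otherwise $T\subseteq N_a$. Since $2a=b/4\le f(T)/4$, we then have $\omega_1\ge(2^{-1/8}-\frac14)f(T)\ge f(T)/17$, which also gives the claim. ∎

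### 5.3 Asymptotically Optimal Guarantee for General $H$

Normalize $B=1$. For a parameter $\eta\in(0,1/8]$, put
$$\lambda=\tfrac18,\qquad \tau=\eta/H,\qquad \Lambda=\ln\frac{H}{4\eta^2}.$$

**Algorithm 2.** Run one of the following branches, and adjust the charge as in Lemma 5.2.

1. *Markup branch*, with probability $\eta^2$. Draw $y$ uniformly from $(0,\eta^2]$ and run Lottery$(a_y,\lambda,\tau)$, where $a_y=y\lambda\ln2$.
2. *Fee branch*, with probability $1-49\eta^2$. Draw $m\in[\eta\tau,\frac14]$ with density $1/(\Lambda m)$ and run Lottery$(\eta m,0,m)$.
3. *Large-value branches*, each with probability $24\eta^2$. Run Mix$(1)$ or Mix$(\eta/8)$.

All branches except the first are two-sided BFPAs. In the first, let $W_y$ be the candidate set and $\omega_y$ the expected welfare for a given $y$. Lemma 5.1 shows that its charge is at most $\min\{f(W_y),\frac78\}$ and that
$$c(W_y)\le\sum_{v\in W_y}t_v\le y\min\{f(W_y),\tfrac14\}. \tag{3}$$
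To apply Lemma 5.2, it remains to check the balance in expectation.

**Lemma 5.3.** *Suppose that*
$$\Lambda\le2\eta^{-4}(1-49\eta^2)(1-2\eta)(1-4\eta). \tag{4}$$
*Then, before the adjustment, Algorithm 2 satisfies $\mathbb E[p(S)]\le\mathbb E[\pi]$ for all reports.*

The markup branch contributes $\int_0^{\eta^2}\omega_y\,dy$ to the expected welfare. At small values, the buyer in this branch nearly maximizes $yf(X)-c(X)$. Integrating over $y$ therefore recovers the benchmark in (1).

**Lemma 5.4.** *Every $T$ with $\tau<f(T)\le\lambda$ satisfies*
$$\int_0^{\eta^2}\omega_y\,dy\ \ge\ \eta^2(1-\eta^2)\,\frac{\lambda\,(f(T)-\tau)}{\lambda+f(T)}-c(T).$$

**Theorem 5.2.** *Under condition (4), Algorithm 2 is a two-sided BFPA with ratio $\mu=\eta^{-2}(1-\eta)^{-2}$ for $H$. Consequently, $\mu^*(H)<84$ for $H\le10^{300}$, and*
$$\mu^*(H)\le\sqrt{\tfrac12\ln H}+O\big((\ln H)^{1/4}\big)\qquad(H\to\infty).$$

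*Proof.* Lemmas 5.2 and 5.3 give (P1) and (P2). Every branch has non-negative welfare, so it suffices to find one branch that contributes $f(S^*)/\mu-c(S^*)$. We may assume that $c(S^*)\le f(S^*)/\mu\le\eta^2f(S^*)$.

- If $f(S^*)\ge1$, Theorem 5.1 shows that Mix$(1)$ contributes at least $24\eta^2[f(S^*)/24-c(S^*)]\ge\eta^2f(S^*)-c(S^*)$.
- If $\eta/8\le f(S^*)<1$, then $c(S^*)\le\eta^2\le\eta/8$. The same bound holds for Mix$(\eta/8)$.
- If $1/H\le f(S^*)<\eta/8$, then $\tau\le\eta f(S^*)$ and $f(S^*)\le\eta\lambda$. By Lemma 5.4, the markup branch contributes at least
$$\eta^2(1-\eta^2)\frac{1-\eta}{1+\eta}f(S^*)-c(S^*)=\frac{f(S^*)}{\mu}-c(S^*).$$

For $\eta=1/8$, condition (4) reads $\ln(16H)\le720$, and $\mu=4096/49<84$.

For large $L=\ln H$, put $\eta_0=(2/L)^{1/4}$ and $\eta=\eta_0(1-2\eta_0)$. The left side of (4) is $L+O(\ln L)$, and the right side is $L(1+2\eta_0+O(\eta_0^2))$. Hence (4) holds for large $L$, and $\mu=\sqrt{L/2}\,(1+O(\eta_0))$. ∎

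### 5.4 Approximation Guarantee for a Value-Maximizing Buyer

In Singer's model, the buyer pays the sellers directly and cares only about $f(S)$. No fee is needed.

**Theorem 5.3.** *In this model, there is a budget-feasible, individually rational auction that is truthful in expectation for the buyer and truthful for the sellers under every outcome of the coins. It satisfies $\mathbb E[f(S)]\ge f(T)/5$ for every $T$ with $c(T)\le B$.*

*Proof.* With probability $4/5$, use the allocation and the seller payments of Lottery$(B/2,0,0)$. Here $U$ is the buyer's expected value, and the payments total at most $B$ by Lemma 5.1. With probability $1/5$, pay $B$ to the most valuable seller whose bid is at most $B$, if there is one. The proof of Lemma 4.1 gives truthfulness in both branches.

The first branch obtains expected value at least $f(T\cap N_{B/2})/4$. At most one seller of $T$ lies outside $N_{B/2}$, and the second branch obtains at least that seller's value. Now apply (V1). ∎

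## 6 Lower Bounds

We keep the normalization $B=1$. Any attainable ratio is at least $1$, as an instance with zero costs shows.

**Theorem 6.1.** *Every two-sided BFPA with ratio $\mu$ for $H$ has $\mu\ge\sqrt{(\ln H)/2}$. This holds for one seller, and even if (P2) is required only in expectation.*

*Proof.* Let $x(w,z)$ be the probability of trade at value $w$ and cost $z$. For $w\in[1/H,1]$ and $0\le z<w/\mu$, inequality (1) gives
$$x(w,z)\ge\frac1\mu-\frac zw .$$

By (P1), each party's truthful expected utility is a maximum of affine functions of its type. The slopes are $-x$ for the seller and $x$ for the buyer, so the envelope formula applies [15, 16]. The seller's utility is non-negative. Its expected payment at cost zero is therefore at least
$$\int_0^{w/\mu}x(w,z)\,dz\ge\frac{w}{2\mu^2}.$$
As there is no deficit, the buyer's expected charge $R(w)$ at cost zero is also at least $w/(2\mu^2)$.

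Her utility $u(w)=w\,x(w,0)-R(w)$ is Lipschitz and lies in $[0,w]$. Also $u'(w)=x(w,0)$ almost everywhere, so $(u(w)/w)'=R(w)/w^2$. Hence
$$1\ge\int_{1/H}^1\frac{R(w)}{w^2}\,dw\ge\frac{\ln H}{2\mu^2}.\qquad∎$$

The remaining results concern stronger requirements on the auction.

**Theorem 6.2.** *If a distribution over deterministic two-sided BFPAs has ratio $\mu$ for $H$, then $2\mu\ln(3\mu)\ge\ln H$, even for one seller.*

**Theorem 6.3.** *Every deterministic two-sided BFPA has ratio at least $n$, even for additive valuations and $H=1$.*

**Theorem 6.4.** *There is a constant $\gamma>0$ such that no two-sided BFPA making polynomially many value queries has ratio below $n^\gamma/2$ for all large $n$, even for monotone submodular valuations and $H=1$.*

Theorem 6.4 follows by a short reduction from a theorem of Dughmi and Vondrák [8].

## 7 Conclusion and Future Work

Budget-feasible welfare maximization does not require a trusted buyer. Cancellation lotteries make truthful reporting optimal for her, and the resulting optimal ratio is asymptotic to $\sqrt{(\ln H)/2}$.

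The constants $24$, $84$ and $5$ are not optimized. Our auctions use sealed bids and a public budget, and the auctioneer may retain money. We leave open whether a constant ratio for $H=1$ is possible with polynomially many demand queries, or with truthfulness for the buyer under every outcome of the coins.

## A Auxiliary Lemmas

**Lemma A.1** (standard; cf. [19])**.** *Normalized non-negative submodular functions and XOS functions satisfy (V1) and (V2).*

*Proof.* Condition (V1) is immediate from either definition. For submodular $f$, order the elements of $X$. The difference $f(X)-f(X-v)$ is at most the marginal value of $v$ with respect to its predecessors, and these marginals sum to $f(X)$.

For XOS $f$, take an additive $\ell\le f$ with $\ell(X)=f(X)$. Then $f(X)-f(X-v)\le\ell(v)$, and summing gives (V2). ∎

**Lemma A.2.** *Let $G=\max_{X\subseteq N_a}2^{-c(X)/a}f(X)$. Every $T\subseteq N_a$ satisfies $f(T)\le(1+2c(T)/a)\,G$.*

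*Proof.* Scan $T$ and close a group as soon as its cost reaches $a$. Each closed group costs between $a$ and $2a$, and at most one group of cost below $a$ remains. Every group $X$ satisfies $f(X)\le2^{c(X)/a}G$.

By convexity, $2^x\le2x$ on $[1,2]$ and $2^x\le1+2x$ on $[0,1]$. Summing over the groups and using (V1) proves the lemma. ∎

**Lemma A.3** (Dughmi and Vondrák [8], flexible public projects with one player)**.** *There are constants $\varepsilon,\gamma\in(0,1)$ with the following property. Consider randomized mechanisms that make polynomially many value queries to one player's monotone submodular valuation on $n$ elements and return at most $k$ elements, where $k$ is part of the input. Suppose that truthful reporting always gives the player at least $1-\varepsilon$ times the expected utility of any other report. Then the mechanism cannot guarantee, for all large $n$, an expected value better than $n^{-\gamma}$ times the optimum.*

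## B Missing Proofs

### B.1 Proof of Lemma 4.1

In Lottery, a nonempty candidate set $W$ is confirmed with probability $\prod_{v\in W}2^{-c(v)/a}=q(W)$. The set $N_a$ and the functions $q$ and $\pi$ do not depend on the buyer's report. A report that leads to candidate set $X$ therefore gives her expected utility $U(X)$, evaluated with her true valuation. Truthful reporting maximizes this quantity.

Now fix a seller $v$, the other reports, and the reserves. By Observation 4.1, all bids that put $v$ in the candidate set produce the same set. Whether its other members pass their reserve tests does not depend on $v$'s bid. Hence either $v$ cannot win, or its winning bids form an initial segment with supremum $\min\{t_v,r_v\}$. It is paid this supremum when it wins. So bidding truthfully is optimal, and a winner is paid at least its bid.

In Single$(b)$, a truthful buyer receives her best option from a menu that does not depend on her report. A seller either cannot win, or wins and is paid $b$ exactly when its bid is at most $b$. ∎

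### B.2 Proof of Lemma 5.1

Since $\emptyset$ wins ties, $U(W)>0$. Thus $f(W)>\pi(W)\ge m\ge0$.

Fix $v\in W$. By Observation 4.1, $c(v)\le t_v\le a$. Let $z$ be any bid that keeps $v$ in the candidate set. That set is still $W$, so $U(W)\ge U(W-v)$ under this bid. By (2),
$$2^{-z/a}[f(W)+\lambda]\ge f(W-v)+\lambda. \tag{5}$$
This also holds when $W=\{v\}$, because the left side is then at least $\lambda+m$. By continuity, (5) holds at $z=t_v$.

Put $\Delta_v=f(W)-f(W-v)$. Using (5) and the inequality $1-2^{-x}\ge x/2$ on $[0,1]$, we get
$$\Delta_v\ge(1-2^{-t_v/a})[f(W)+\lambda]\ge\frac{t_v}{2a}f(W).$$
Summing over $v$ and applying (V2) gives $\sum_v t_v\le2a$. Hence $q(W)\ge1/4$ and $\pi(W)\le3\lambda+4m$.

Inequality (5) also gives
$$\Delta_v\ge(2^{t_v/a}-1)[f(W-v)+\lambda]\ge\frac{\lambda\ln2}{a}\,t_v .$$
Summing and applying (V2) proves the last claim. ∎

### B.3 Proof of Lemma 5.3

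Only the markup branch can run a deficit. If every $W_y$ is empty, there is nothing to prove. Otherwise let
$$D=\max_y\min\{f(W_y),\tfrac14\},$$
and let $X$ be a set $W_y$ attaining the maximum. A nonempty $W_y$ has value at least $\tau$, so $\tau\le D\le\frac14$.

By (3), the markup branch contributes at most
$$\int_0^{\eta^2}yD\,dy=\eta^4D/2$$
to the expected payments. Also $f(X)\ge D$, and $c(X)\le\eta^2D$ by (3).

Consider the fee branch with $m=sD$, where $2\eta<s<1-2\eta$. Such an $m$ lies in $[\eta\tau,\frac14]$. The cost scale is $a=\eta m$, so $c(X)/a\le\eta/s<1$ and $X\subseteq N_a$. Since $s(1-s)\ge\frac12\min\{s,1-s\}>\eta$,
$$q(X)\ge2^{-\eta/s}\ge1-\eta/s>s .$$
Thus $U(X)=q(X)f(X)-m>0$, and the candidate set is nonempty. The expected charge is then exactly $m$, while the payments are at most $2\eta m$ by Lemma 5.1.

The other values of $m$ cause no deficit. The fee branch therefore contributes an expected profit of at least
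$$(1-49\eta^2)\int_{2\eta D}^{(1-2\eta)D}\frac{(1-2\eta)m}{\Lambda m}\,dm=\frac{(1-49\eta^2)(1-2\eta)(1-4\eta)}{\Lambda}\,D .$$
By (4), this is at least $\eta^4D/2$. ∎

### B.4 Proof of Lemma 5.4

Define $h(\emptyset)=0$, and for nonempty $X$ define
$$h(X)=\lambda\ln\frac{\lambda+f(X)}{\lambda+\tau}.$$
The hypothesis gives $0<h(T)\le\lambda\ln2$.

In the markup branch, $q(X)=e^{-c(X)/(y\lambda)}$. So for every $X\subseteq N_{a_y}$, including $\emptyset$,
$$U(X)=(\lambda+\tau)\left[\exp\left(\frac{y\,h(X)-c(X)}{y\lambda}\right)-1\right].$$
Hence $W_y$ maximizes $y\,h(X)-c(X)$ over $X\subseteq N_{a_y}$.

*An envelope below the buyer's choices.* Let $\mathcal G=\{X\subseteq N:h(X)\le h(T)\}$, which contains $\emptyset$ and $T$. Put
$$\Phi(y)=\max_{X\in\mathcal G}\,[y\,h(X)-c(X)].$$
This function is continuous and piecewise linear, with $\Phi(0)=0$.

Fix a point $y\in(0,\eta^2)$ at which $\Phi$ is differentiable. Every maximizer $X$ has $h(X)=\Phi'(y)$. Comparing $X$ with $\emptyset$ gives
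$$0\le c(X)\le y\,h(X)\le y\lambda\ln2=a_y .$$
Therefore $0\le\Phi'(y)\le h(T)$ and $X\subseteq N_{a_y}$. It follows that $y\,h(W_y)-c(W_y)\ge\Phi(y)$.

If $W_y\in\mathcal G$, then $W_y$ is itself a maximizer. Otherwise $h(W_y)>h(T)$. In both cases,
$$h(W_y)\ge\Phi'(y). \tag{6}$$

*From $h$ to welfare.* Let $\psi(s)=\lambda(1-e^{-s/\lambda})$. For nonempty $X$,
$$\psi(h(X))=\frac{\lambda(f(X)-\tau)}{\lambda+f(X)}.$$
If $W_y\ne\emptyset$, then $U(W_y)>0$ implies $q(W_y)\ge\lambda/(\lambda+f(W_y))$. Hence $q(W_y)f(W_y)\ge\psi(h(W_y))$. By (3), $c(W_y)\le\eta^2f(W_y)$, so
$$\omega_y\ge(1-\eta^2)\,\psi(h(W_y)). \tag{7}$$
This also holds when $W_y=\emptyset$.

The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(s)\le s$. Let $\rho=\psi(h(T))/h(T)\in(0,1]$. Then $\psi(s)\ge\rho s$ on $[0,h(T)]$. Combining (6) and (7) and integrating,
$$\int_0^{\eta^2}\omega_y\,dy\ge(1-\eta^2)\rho\,\Phi(\eta^2)\ge(1-\eta^2)\rho\,[\eta^2h(T)-c(T)].$$
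The right side is at least $\eta^2(1-\eta^2)\psi(h(T))-c(T)$, as claimed. ∎

### B.5 Proof of Theorem 6.2

We first show that a deterministic two-sided BFPA cannot trade at two value–cost pairs $(w,z)$ and $(w',z')$ with $z'<w'<z<w$. Suppose that it does.

At $(w,z')$, the seller could report $z$ and be paid at least $z$. By truthfulness, trade occurs at $(w,z')$ with a payment of at least $z$. The buyer could report $w'$ there and trade at a charge of at most $w'$. By truthfulness, her charge at $(w,z')$ is at most $w'<z$. This contradicts (P2).

Now take $w_i=(3\mu)^{-i}$ and $z_i=w_i/(2\mu)$ for the integers $0\le i\le\ln H/\ln(3\mu)$. Since $w_{i+1}<z_i$, each deterministic auction trades on at most one of these instances. By (1), each instance requires trade with probability at least $1/(2\mu)$. There are at least $\ln H/\ln(3\mu)$ instances, so $\ln H/\ln(3\mu)\le2\mu$. ∎

### B.6 Proof of Theorem 6.3

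Suppose that $1\le\mu<n$. Give every seller cost $1/n$, and let $f(X)=K|X|$. For large $K$, inequality (1) gives $f(S)\ge Kn/\mu-1>K$. So there are two distinct winners $u$ and $v$.

Let $f'$ be additive, with weight $K'>3\mu$ on $u$, weight $2$ on $v$, and weight zero elsewhere. A buyer with valuation $f'$ obtains utility at least $K'+1$ by reporting $f$. Her truthful outcome must therefore contain both $u$ and $v$. In that outcome $p(v)\ge1/n$, and hence $p(u)<1$.

Suppose that $u$ bids $1$ instead, while the buyer reports $f'$. The optimal set for the reported instance is $\{u\}$. By (1), the winners have value at least $K'/\mu-1>2$, so $u$ wins. By (P2), it is paid at least $1$. Thus $u$ gains by lying, a contradiction. ∎

### B.7 Proof of Theorem 6.4

Take $\varepsilon$ and $\gamma$ from Lemma A.3. Suppose that a two-sided BFPA with polynomially many queries has ratio $\mu$ for $H=1$. We turn it into a public-project mechanism without payments.

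Given $k\ge1$ and a monotone submodular $g$, return $\emptyset$ if $g(N)=0$. Otherwise put $K=4n\mu/\varepsilon$ and $f=Kg/g(N)$. Run the auction on $f$ with every cost equal to $1/k$, and return its winners $S$. By (P2), $|S|\le k$.

Let $M=\max_{|T|\le k}f(T)$. By (V1), $M\ge K/n=4\mu/\varepsilon$. Hence $f(S^*)\ge M-1\ge1$, and (1) gives
$$\mathbb E[f(S)]\ge\frac{M-1}{\mu}-1\ge\frac{M}{2\mu}\ge\frac1\varepsilon .$$
So the mechanism obtains at least a $1/(2\mu)$ fraction of the optimum.

Let $S'$ be the outcome under any other report. The auction's charges lie in $[0,1]$, so (P1) gives
$$\mathbb E[f(S')]\le\mathbb E[f(S)]+1\le(1+\varepsilon)\,\mathbb E[f(S)].$$
Since $g$ is a positive multiple of $f$, truthful reporting gives at least $1-\varepsilon$ times the expected utility of any other report. Lemma A.3 now rules out $2\mu<n^\gamma$ for all large $n$. ∎
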